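# The Exact Convergence Rate of Two-Level Alternating Least Squares for Tensor Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-level alternating least squares method of Cai and Li completes a tensor by fitting a tensor network with a Tucker wrapper. It is observed to converge linearly, but its rate has not been determined. In this paper, we find the asymptotic rate, with its leading constant, for incoherent tensors of order $N\ge3$. The same random sample is used in every iteration, and the number $m$ of observations per slice may be polylogarithmic in the dimension. The answer depends on the parity of $N$. For even $N$, one sweep contracts the error by a factor of order $m^{-N/(2N-2)}$. For odd $N$, a bias caused by reusing the sample circulates through the core and slows the rate to $m^{-(N+1)/(2N)}$, under a nondegeneracy condition that we verify for Gaussian Tucker tensors. Third-order and fourth-order tensors thus share the exponent $2/3$. One additional core update per sweep removes the slowdown, and raises the third-order exponent to $3/4$.

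## 1 Introduction

Videos, multichannel signals and many other data sets are naturally stored as tensors, and often only a small part of their entries is available. Low-rank tensor completion infers the other entries from the assumption that the tensor has a decomposition with few parameters. The CP, Tucker, tensor train and tensor ring decompositions are all used in this way.

Cai and Li [4] treat these formats together. They write the unknown tensor as a small core, which is itself a tensor network, multiplied by $N$ orthonormal matrices, which form the *Tucker wrapper*. Their two-level alternating least squares method (TLALS) refits the $N$ matrices in turn and then refits the core. They state an upper bound on its contraction factor, and their experiments show faster convergence when the sample is larger or the rank is smaller. We ask what the rate actually is, and whether the second level, which involves only a bounded number of unknowns, affects it.

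Several kinds of results are available for alternating least squares (ALS). Its linearization is a block Gauss–Seidel iteration, which yields local convergence [14, 15, 18]; see [8] for quantitative results on fully observed CP tensors. Jain and Oh [9] and Liu and Moitra [10] prove upper bounds on the error of ALS variants for tensor completion. Liu and Olshevsky [11] bound the asymptotic rate for rank-one matrix completion, and Ghosh, Hastie and Owen [7] bound it for the related backfitting iteration with two factors. Sharp predictions are known for rank-one matrix sensing with fresh samples at each step [5]. To our knowledge, not even the exponent of the rate has been determined for the completion of tensors of order at least three.

In this paper, we show that the rate is
$$
(1+o(1))\,(c_*/m)^{K/(2K-2)},
$$
where $K$ is $N$ rounded up to an even number, and $c_*$ is given by the spectral radii of explicit deterministic operators of bounded rank. If the core is refitted at least twice per sweep, the same formula holds with $K=N$. The result is local, and we do not address initialization.

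The problem is to find the spectral radius of a non-normal random matrix with dependent entries. Our upper bound uses high moments, as in [2, 6]. Our lower bound uses a central limit theorem for the trace of a high power, an idea developed for Wigner matrices in [16], together with Turán's power sum inequality. Spectral radii for matrices with independent entries, and for their products, are treated in [3, 13]. Outliers caused by correlated entries appear in the physics literature [1], and fractional exponents for Gauss–Seidel are familiar from Varga's theory of cyclic matrices [19].

Section 2 contains preliminaries, and Section 3 describes the algorithm. The main result is stated in Section 4 and illustrated in Section 5. Section 6 concludes. The proofs are in the Appendix.

**Notations.** Tensors have order $N\ge3$ and size $d\times\dots\times d$. The mode-$n$ unfolding of $\mathcal T$ is $\mathcal T_{(n)}$, and $[\![\mathcal G;A_1,\dots,A_N]\!]=\mathcal G\times_1A_1\cdots\times_NA_N$. The spectral radius is $\rho(\cdot)$. We write $\lambda=\log d$. The letter $C$ denotes constants that depend only on $N$ and the ranks. We assume that $d$ is large, and "w.h.p." means with probability tending to one as $d\to\infty$.

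## 2 Preliminary

**Tensor Network with a Tucker Wrapper.** Fix a tensor diagram and the dimensions of its edges. Let $\mathcal M\subset\mathbb R^{r_1\times\dots\times r_N}$ be the set of cores that it represents. For a diagram with one node, $\mathcal M$ is the whole space. In all cases, $\mathcal M$ is closed under mode products with square matrices. The model $\mathfrak X$ consists of the tensors $[\![\mathcal H;A_1,\dots,A_N]\!]$ with $\mathcal H\in\mathcal M$ and $A_n\in\mathbb R^{d\times r_n}$. The target is
$$
\mathcal T=[\![\mathcal G;U_1,\dots,U_N]\!],\qquad \mathcal G\in\mathcal M,\quad U_n^{\mathrm T}U_n=I,\quad \operatorname{rank}\mathcal G_{(n)}=r_n .
$$

**Tensors as Functions.** We regard a tensor as a function of $\omega=(i_1,\dots,i_N)\in[d]^N$, under the uniform probability measure. The *kernel* of an operator is then $d^N$ times its matrix. Let $u_n(i)$ be $\sqrt d$ times the $i$th row of $U_n$.

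Let the components of $v_n(\omega)\in\mathbb R^{r_n}$ be an $L^2$-orthonormal basis of the row space of $\mathcal T_{(n)}$. The function $v_n$ is multilinear in the vectors $u_k(i_k)$, $k\ne n$, and does not depend on $i_n$. The *leverage* is $\ell_n(\omega)=\|v_n(\omega)\|^2$. We also write $\ell_n$ for multiplication by this function.

**Block Subspaces.** Suppose that $\mathcal M$ is a smooth manifold near $\mathcal G$. The first-order changes of $\mathcal T$ due to the core and to the $n$th factor form the spaces
$$
V_0=\{[\![\mathcal H;U_1,\dots,U_N]\!]:\mathcal H\in T_{\mathcal G}\mathcal M\},\qquad
V_n=\{\langle\varphi(i_n),v_n(\omega)\rangle:\ \varphi:[d]\to\mathbb R^{r_n}\}.
$$
Their sum $V$ is the tangent space of $\mathfrak X$ at $\mathcal T$. Let $\Pi_n$ be the orthogonal projector onto $V_n$. For $n\ge1$, its kernel is
$$
\Pi_n(\omega,\omega')=d\,\mathbf 1\{i_n=i_n'\}\,\langle v_n(\omega),v_n(\omega')\rangle. \tag{1}
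$$

Split $\varphi$ into a linear function of $u_n$ and a function orthogonal to $u_n$. The first part gives an element of $V_0$, by the invariance of $\mathcal M$. The second part gives an element orthogonal to every other $V_k$. Hence $\Pi_0$ and $\Pi_n$ commute, and $\Pi_n'=\Pi_n-\Pi_0\Pi_n$ satisfies
$$
\Pi_k\Pi_n'=0\quad(k\ne n),\qquad V=V_0\oplus\operatorname{range}\Pi_1'\oplus\dots\oplus\operatorname{range}\Pi_N'. \tag{2}
$$

**Variance Operators.** For $n\ge1$, let $L_n$ have the kernel $\Pi_n(\omega,\omega')^2/d$. Put
$$
L=L_1L_2\cdots L_N,\qquad \beta=\rho(L)^{1/N}. \tag{3}
$$
For example, if each $\ell_n$ is constant, then $L_n1=r_n$ and $\beta=(r_1\cdots r_N)^{1/N}$.

## 3 Algorithm

We recall the method in Section 3.1 and set up a way of indexing its updates in Section 3.2.

### 3.1 The Two-Level Method

Let $\Omega$ be the set of observed indices. The loss of $\mathcal X=[\![\mathcal H;A_1,\dots,A_N]\!]$ is $\sum_{\omega\in\Omega}(\mathcal X(\omega)-\mathcal T(\omega))^2$.

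> **Algorithm 1** (one sweep of TLALS [4]).
> 1. For $n=1,\dots,N$, minimize the loss over $A_n$. Orthonormalize $A_n$ and absorb the change of basis into the core.
> 2. Minimize the loss over $\mathcal H\in\mathcal M$.

In [4], step 2 is an inner ALS loop that runs until the core converges. We take this step to be solved exactly. As in the analysis of [4], the ranks are correct. Orthonormalization does not change $\mathcal X$, so a sweep is a map on tensors.

We also consider *refreshed* TLALS, in which step 2 is additionally performed after one or more of the first $N-1$ factor updates. The schedule is the same in every sweep.

### 3.2 Slots and Clocks

Number the successive updates by integers $a$, called *slots*. Let $b(a)\in\{0,\dots,N\}$ be the block updated in slot $a$, where $0$ is the core. The first sweep occupies slots $1,\dots,P$, and $b$ has period $P$. We define a *clock* $\tau$ and a *rounded clock* $\bar\tau$ in three cases.

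| Case | Method | $\tau(a)$ | $\bar\tau(a)$ | $K$ |
|---|---|---|---|---|
| (O) | TLALS, $N$ odd | $a$ | $\tau(a)$ | $N+1$ |
| (E) | TLALS, $N$ even | number of factor updates in slots $1,\dots,a$ | $2\lfloor\tau(a)/2\rfloor$ | $N$ |
| (R) | refreshed TLALS | number of factor updates in slots $1,\dots,a$ | $\tau(a)$ | $N$ |

Both clocks advance by $K$ in one sweep. Put $\chi=1$ in case (E), and $\chi=0$ otherwise.

A *step* is a pair of slots $a\le a'$ such that block $b(a)$ is not updated in $(a,a']$. A step advances $\tau$ by at most $K-1$, with one exception: in case (E), a step from the core may advance it by $K$. In that case $\tau(a)$ is even. It follows that every step satisfies
$$
\tau(a')-\bar\tau(a)\le K-1+\chi . \tag{4}
$$
It also follows that two consecutive steps $(a,a')$, $(a',a'')$ with $b(a')\ne0$ satisfy
$$
\bar\tau(a'')-\bar\tau(a)\le 2K-2 . \tag{5}
$$
Such a triple $(a,a',a'')$ is *critical* if equality holds in (5).

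## 4 Convergence Analysis

Put $m=pd^{N-1}/(1-p)$. For small $p$, this is essentially the expected number of observations in a slice. We make the following assumptions, where $C_0$ is a sufficiently large constant depending on $N$ and the ranks.

**A1** Entries are observed independently with probability $p\le1/2$, and $m\ge\lambda^{C_0}$.

**A2** The order and the ranks are fixed, and $\mathcal M$ is a smooth manifold near $\mathcal G$.

**A3** $\|u_n(i)\|\le\lambda$ for all $n$ and $i$.

We comment briefly on these assumptions.

**(a)** A1 allows as few as $d\log^{C_0}d$ observations. They are never resampled.

**(b)** Since $\mathcal M$ is the image of a polynomial map, the smoothness in A2 holds for almost all node tensors.

**(c)** A3 is an incoherence condition on the target only. It holds w.h.p. for Gaussian factors. No bound on the condition number of $\mathcal G$ is needed.

### 4.1 Full Observation Case

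When all entries are observed, the update of block $n$ multiplies the linearized error by $I-\Pi_n$. By (2), the product of these operators over a sweep vanishes on $V$, so the rate is zero.

An error created in block $b(a)$ at slot $a$ is carried to slot $a'\ge a$ by
$$
\Lambda(a',a)=(I-\Pi_{b(a')})\cdots(I-\Pi_{b(a+1)})\,\Pi_{b(a)} .
$$
By (2), this operator vanishes unless $(a,a')$ is a step. For a step,
$$
\Lambda(a',a)=\mathbf 1\{b(a)\neq0\}\,\Pi_{b(a)}+F,\qquad F=\Pi_0F\Pi_0,\quad\|F\|\le2, \tag{6}
$$
where $F$ depends on the step.

### 4.2 Partial Observation Case

Let $\Xi$ be multiplication by $\xi_\omega=\mathbf 1\{\omega\in\Omega\}/p-1$. The first lemma identifies the rate with a spectral radius. Linearizations of this kind are standard [14, 15, 18].

**Lemma 4.1.** *Assume A1–A3. Then w.h.p. the compression of $\Xi$ to $V$ has norm $\varepsilon\le\lambda^Cm^{-1/2}$, and one sweep is a smooth map near $\mathcal T$ in $\mathfrak X$. Its derivative at $\mathcal T$ is*
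$$
J=J_{b(P)}\cdots J_{b(1)},\qquad J_n=(I+\Pi_n\Xi)^{-1}(I-\Pi_n)\quad\text{on }V. \tag{7}
$$
*For every start in a neighborhood of $\mathcal T$, the iterates satisfy $\limsup_t\|\mathcal X_t-\mathcal T\|^{1/t}\le\rho(J)$. Equality holds for almost every such start.*

Define the *bias operator* $\Theta$ as a $P\times P$ block operator, indexed by slots modulo $P$. Each critical triple $(a,a',a'')$ with $1\le a\le P$ adds
$$
\Pi_{b(a'')}\,\ell_{b(a')}\,\Lambda(a',a) \tag{8}
$$
to the block in position $(a'',a)$. This operator has bounded rank and does not depend on $p$ or $\Omega$. Put $\theta=\rho(\Theta)$ and
$$
c_*=\theta\ \text{ in case (O)},\qquad c_*=\max\{\beta,\theta\}\ \text{ in cases (E) and (R)}.
$$

We need one more assumption.

**A4** In case (O), $\theta\ge1/\lambda$. In case (E), $p\le\lambda^{-C_0}$.

**Lemma 4.2.** *Assume A1–A4, and let $s=(c_*/m)^{1/(2K-2)}$. There is a deterministic integer $k\in[\lambda^2,C\lambda^2]$ such that w.h.p.*
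$$
|\operatorname{tr}J^k|\ge\lambda^{-C}s^{Kk},\qquad \|J^k\|\le d^{\,C}s^{Kk}.
$$

These two lemmas give the main theorem.

**Theorem 4.3.** *Assume A1–A4. Then w.h.p., for almost every start in a neighborhood of $\mathcal T$ in $\mathfrak X$,*
$$
\limsup_{t\to\infty}\|\mathcal X_t-\mathcal T\|^{1/t}=\rho(J)=\Big(1+O\Big(\frac1{\log d}\Big)\Big)\Big(\frac{c_*}{m}\Big)^{\frac K{2K-2}} .
$$

**Remark 1.** In case (O), a critical triple leads from block $n$ to block $n-2$ modulo $N+1$, and none starts at block $1$. The only cycle of $\Theta$ therefore runs through the even blocks. Thus $\theta^{(N+1)/2}=\rho(\Psi)$, where
$$
\Psi=\Pi_0\,\ell_1\,\Pi_2'\,\ell_3\cdots\Pi_{N-1}'\,\ell_N\,(I-\Pi_N)\cdots(I-\Pi_1)\,\Pi_0 \tag{9}
$$
acts on the tangent space of the core. The theorem becomes
$$
\rho(J)=(1+o(1))\,\rho(\Psi)^{1/N}\,m^{-(N+1)/(2N)} .
$$
If the core is refitted after every factor, then instead
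$$
\theta=\rho\Big(\sum_{n=1}^N\Pi_{n-2}'\,\ell_{n-1}\,\Pi_n'\Big), \tag{10}
$$
with indices taken cyclically in $\{1,\dots,N\}$. The leading term of the rate is then independent of the network inside the wrapper.

**Remark 2.** The exponents can be understood informally as follows. Passing an error from one block to another costs a factor $m^{-1/2}$, and an error survives until its block is updated again. The slowest route therefore runs backwards through the update order. With $K$ blocks, it makes $K$ passages in $K-1$ sweeps.

The core is too small to carry the random part of the error. It can, however, carry the bias that arises when one observation is used in two consecutive passages. This bias moves two blocks at a time, and the block that it jumps over must be a factor. It can circulate through all $N+1$ positions without losing time only when $N+1$ is even.

**Table 1.** The exponent $\gamma$ in the rate $m^{-\gamma}$, under A1–A4.

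| | $N=3$ | $N=4$ | $N=5$ | $N=6$ |
|---|---|---|---|---|
| Bound from one sweep, $\rho(J)\le C\varepsilon$ | 1/2 | 1/2 | 1/2 | 1/2 |
| TLALS (exact) | 2/3 | 2/3 | 3/5 | 3/5 |
| Refreshed TLALS (exact) | 3/4 | 2/3 | 5/8 | 3/5 |

## 5 Examples

In this section, we evaluate the theorem analytically in two models.

**Example 1.** The synthetic experiments of [4] use a single-node diagram and $\mathcal T=[\![\mathcal G;A_1,\dots,A_N]\!]$ with Gaussian $\mathcal G$ and $A_n$. The slowdown for odd $N$ does occur in this model.

**Proposition 5.1.** *Fix $\mathcal M$ and $\mathcal G$ as in A2, and let the $A_n$ have independent standard normal entries. Then $\beta$ and $\theta$ converge in probability to finite constants, and the limit of $\beta$ is positive. In case (O), if the diagram has one node and $r_1=\dots=r_N=r\ge2$, then the limit of $\theta$ is positive for almost every $\mathcal G$.*

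For $N=3$, the rates of TLALS and refreshed TLALS in this model are therefore asymptotic to positive multiples of $m^{-2/3}$ and $m^{-3/4}$. Their ratio grows only like $m^{1/12}$, so the difference need not be visible in small experiments.

**Example 2.** Let $\mathcal T$ have rank one, and suppose that every $u_n$ has fourth moment $\mu_4$ and sixth moment $\mu_6$. A core update does nothing after a factor update. Hence TLALS coincides with its refreshed version, and case (R) applies for every $N\ge3$.

The operator $L$ has rank one, and $\prod_nu_n^2$ is an eigenfunction of each $L_n$ with eigenvalue $\mu_4^{N-1}$. Each summand in (10) has rank at most one. It maps $(u_n^3-\mu_4u_n)v_n$ to $(\mu_6-\mu_4^2)\mu_4^{N-3}$ times the corresponding function for mode $n-2$. Therefore
$$
\rho(J)=(1+o(1))\left(\frac{\mu_4^{N-3}\max\{\mu_4^2,\ \mu_6-\mu_4^2\}}{m}\right)^{\frac N{2N-2}} .
$$
The bias overtakes the variance at $\mu_6=2\mu_4^2$.

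For the all-ones tensor, $J$ is the backfitting iteration for an additive model with $N$ crossed factors. Its rate is $(1+o(1))\,m^{-N/(2N-2)}$.

## 6 Conclusion

We have determined the local convergence rate of TLALS, including its leading constant, from a nearly linear number of observations upward. Although the core has a bounded number of parameters, the frequency with which it is refitted changes the exponent for tensors of odd order.

The cases excluded by A4 remain open: even order with constant $p$, and odd order with vanishing $\theta$ beyond rank one. It would also be useful to allow the ranks to grow with $d$.

## References

[1] J. W. Baron, T. J. Jewell, C. Ryder and T. Galla. Eigenvalues of random matrices with generalized correlations: a path integral approach. *Phys. Rev. Lett.* 128, 2022.

[2] F. Benaych-Georges, C. Bordenave and A. Knowles. Spectral radii of sparse random matrices. arXiv:1704.02945.

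[3] C. Bordenave, D. Chafaï and D. García-Zelada. Convergence of the spectral radius of a random matrix through its characteristic polynomial. *Probab. Theory Related Fields* 182, 2022.

[4] Y. Cai and P. Li. Tensor completion via tensor networks with a Tucker wrapper. arXiv:2010.15819.

[5] K. A. Chandrasekher, M. Lou and A. Pananjady. Alternating minimization for generalized rank one matrix sensing: sharp predictions from a random initialization. *Inf. Inference*, 2024.

[6] S. Geman. The spectral radius of large random matrices. *Ann. Probab.* 14, 1986.

[7] S. Ghosh, T. Hastie and A. B. Owen. Backfitting for large scale crossed random effects regressions. arXiv:2007.10612.

[8] N. Hu, M. A. Iwen, D. Needell and R. Wang. Convergence of the alternating least squares algorithm for CP tensor decompositions. arXiv:2505.14037.

[9] P. Jain and S. Oh. Provable tensor factorization with missing data. arXiv:1406.2784.

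[10] A. Liu and A. Moitra. Tensor completion made practical. arXiv:2006.03134.

[11] R. Liu and A. Olshevsky. Asymptotic convergence rate of alternating minimization for rank one matrix completion. arXiv:2008.04988.

[12] H. L. Montgomery. *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis.* AMS, 1994.

[13] Y. Nemish. No outliers in the spectrum of the product of independent non-Hermitian random matrices with independent entries. arXiv:1412.2410.

[14] I. V. Oseledets, M. V. Rakhuba and A. Uschmajew. Alternating least squares as moving subspace correction. *SIAM J. Numer. Anal.* 56, 2018.

[15] T. Rohwedder and A. Uschmajew. On local convergence of alternating schemes for optimization of convex problems in the tensor train format. *SIAM J. Numer. Anal.* 51, 2013.

[16] Ya. Sinai and A. Soshnikov. Central limit theorem for traces of large random symmetric matrices with independent matrix elements. *Bol. Soc. Brasil. Mat.* 29, 1998.

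[17] J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.

[18] A. Uschmajew. Local convergence of the alternating least squares algorithm for canonical tensor approximation. *SIAM J. Matrix Anal. Appl.* 33, 2012.

[19] R. S. Varga. *Matrix Iterative Analysis.* Prentice-Hall, 1962.

# Appendix

## A Preliminary Lemmas

The first two lemmas are the matrix Bernstein inequality and Turán's second main theorem.

**Lemma A.1** ([17, Theorem 6.1.1]). *Let $Z_i$ be independent centered symmetric $n\times n$ matrices with $\|Z_i\|\le B$ and $\|\sum\mathbb EZ_i^2\|\le v$. Then*
$$
\mathbb P\Big\{\Big\|\sum Z_i\Big\|\ge t\Big\}\le2n\exp\Big(\frac{-t^2/2}{v+Bt/3}\Big).
$$

**Lemma A.2** ([12, Chapter 5]). *Let $z_1,\dots,z_n\in\mathbb C$ satisfy $\max|z_i|=1$, and let $w_i\ge1$. For every integer $t_0\ge0$, there is an integer $t\in(t_0,t_0+n]$ with*
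$$
\Big|\sum_i w_iz_i^t\Big|\ge\Big(\frac n{8e(t_0+n)}\Big)^n .
$$

The next lemma collects the deterministic estimates.

**Lemma A.3.** *Assume A2–A4.*

1. *The blocks of $\Theta$, and the products $L_nL_k$ with $n\ne k$, have kernels bounded by $\lambda^C$. These kernels are polynomials of bounded degree in the rows $u_j(i_j),u_j(i_j')$. In particular, the operators have rank at most $C$.*
2. *We have $\lambda^{-C}\le c_*\le\lambda^C$.*
3. *For $1\le h\le\lambda^3$, the blocks of $(\Theta/c_*)^h$ have kernels bounded by $\lambda^C$. For $2\le h\le\lambda^3$, so does a product of $h$ cyclically consecutive factors $L_n/c_*$, provided that $h\le N$ in case (O).*

*Proof.* (1) By (1) and A3, each $\Pi_n$ and $L_n$ has norm at most $\lambda^C$ on both $L^2$ and $L^\infty$. The operators $\Pi_0$ and $F$ have polynomial kernels bounded by $\lambda^C$.

In $\Pi_n\ell_j\Pi_k$ or $L_nL_k$, with $n,k\ge1$ distinct, the two indicators fix different coordinates of the intermediate index. This cancels both factors $d$ and leaves a polynomial kernel bounded by $\lambda^C$. A critical triple cannot have $b(a'')=b(a)\ne0$, because $K$ does not divide $2K-2$. The claim now follows from (6) and (8).

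(2) The upper bound follows from part 1. For the lower bound, it suffices by A4 to bound $\beta$. Scale $\mathcal T$ to have unit $L^2$ norm. Then
$$
|\mathcal T(\omega)|\le\|u_n(i_n)\|\,\|v_n(\omega)\|\le\lambda^C,
$$
so $|\mathcal T|\ge1/2$ on a set of measure at least $\lambda^{-C}$.

Partition the rows of each mode into at most $\lambda^{C}$ cells whose diameter is a sufficiently large negative power of $\lambda$. Some product $S$ of cells has measure at least $\lambda^{-C}$ and contains a point where $|\mathcal T|\ge1/2$. At this point $\|v_n\|\ge1/(2\lambda)$. Hence $\langle v_n(\omega),v_n(\omega')\rangle\ge1/(8\lambda^2)$ for all $\omega,\omega'\in S$. Thus $L_n\mathbf 1_S\ge\lambda^{-C}\mathbf 1_S$ for every $n$. The kernels are nonnegative, so $\beta\ge\lambda^{-C}$.

(3) Let $A$ have rank at most $C$, norm at most $\lambda^C$ and spectral radius at most one. It is supported on a space of dimension at most $2C$. Write its Schur form there as a diagonal matrix plus a strictly triangular one. Every nonzero term in the expansion of $A^h$ has fewer than $2C$ strictly triangular factors, so $\|A^h\|\le(h\lambda)^{C}$ after enlarging $C$.

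Apply this to $\Theta/c_*$ and, in cases (E) and (R), to $L/c_*^N$. To bound the kernel of a long product, split off an operator from part 1 at each end and use the Cauchy–Schwarz inequality. Products of bounded length are covered by part 1 and the $L^\infty$ bounds. ∎

## B Proofs of the Main Results

### Proof of Lemma 4.1

Let $W=V+\bigotimes_n\operatorname{range}U_n$. The diagonal entries of the matrix of the projector onto $W$ are at most $\lambda^Cd^{1-N}$. Also,
$$
|\xi_\omega|\le\mathbb E\xi_\omega^2=d^{N-1}/m .
$$
Lemma A.1, with $B,v\le\lambda^C/m$, shows that w.h.p. the compression of $\Xi$ to $W$ has norm at most $\lambda^Cm^{-1/2}$. The sampled form $\langle f,(I+\Xi)g\rangle$ is then an inner product on $W$.

The map $(\mathcal H,B_1,\dots,B_N)\mapsto[\![\mathcal H;U_1+B_1,\dots,U_N+B_N]\!]$, with $\mathcal H\in\mathcal M$ and $U_n^{\mathrm T}B_n=0$, is a chart of $\mathfrak X$ near $\mathcal T$. The update of block $n$ minimizes the sampled distance to $\mathcal T$ over a set through $\mathcal X$. Near $\mathcal T$, this set is a manifold that depends smoothly on $\mathcal X$, and for $\mathcal X=\mathcal T$ its tangent space is $V_n$.

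Since the sampled form is definite on $W$, the minimizer is close to $\mathcal T$. By the implicit function theorem, it is unique and depends smoothly on $\mathcal X$. To first order, the old and new errors $e,e'$ satisfy
$$
e'-e\in V_n,\qquad \Pi_n(I+\Xi)e'=0 .
$$
Hence $(I+\Pi_n\Xi)e'=(I-\Pi_n)e$, which proves (7). By Section 4.1, $\|J\|\le C\varepsilon<1$. The bound on the limit superior follows by using norms adapted to $J$.

For equality, we may assume $\rho(J)>0$. Split $V=E\oplus E'$, where $E$ is the spectral subspace of the eigenvalues of modulus $\rho(J)$ and $E'$ is the complementary one. Use adapted norms in a small invariant ball of the chart. The nonlinear part of the sweep has a small Lipschitz constant there. Hence the condition $\|\Delta_{E'}\|\le\|\Delta_E\|$ on the difference $\Delta$ of two orbits is preserved.

Under this condition, a sweep maps $\Delta_E$ to $J\Delta_E+o(\|\Delta_E\|)$ as the orbits converge. A nonzero difference therefore decays at rate exactly $\rho(J)$. So each translate of $E$ contains at most one start with a smaller rate, and Fubini's theorem finishes the proof. ∎

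### Proof of Lemma 4.2

Let $k=(2K-2)t$, where the integer $t\in[\lambda^2,2\lambda^2]$ is chosen in Step 7. Put
$$
\eta=\max\{s,\ s^{-\chi}d^{-1/2}\}.
$$
In case (E), $(s^{-1}d^{-1/2})^{2N-2}=p/((1-p)c_*)$. Thus, in all cases, $\eta$ is smaller than any prescribed power of $1/\lambda$ once $C_0$ is large enough. The constants $C$ below do not depend on $C_0$.

**Step 1: expansion into words.** Expand each inverse in (7) as a geometric series. A term of $J^k$, called a *word*, is specified by the slots $1\le a_1\le\dots\le a_j\le kP$ of its factors $\Xi$, called its *letters*. Its trace is
$$
(-1)^j\operatorname{tr}\big[\Lambda(a_1+kP,a_j)\,\Xi\,\Lambda(a_j,a_{j-1})\,\Xi\cdots\Lambda(a_2,a_1)\,\Xi\big]. \tag{11}
$$

The empty word vanishes on $V$. At most $P^j$ words with $j$ letters are nonzero on $V$, and each has norm at most $\varepsilon^j$. W.h.p. $P\varepsilon\le m^{-1/3}$, and $s^K\ge1/m$. So the words with $j>6k$ have total norm at most $m^{-k}s^{Kk}$.

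Let $Y$ be $s^{-Kk}$ times the sum of (11) over $1\le j\le6k$. Then w.h.p.
$$
s^{-Kk}\operatorname{tr}J^k=Y+O(d\,m^{-k}). \tag{12}
$$

**Step 2: diagrams.** Fix $q\ge1$ and expand $\mathbb EY^q$. Regard each of the $q$ words as a directed cycle of letters, whose edges are steps. Split each edge according to (6).

- An edge carrying $\Pi_n$, $n\ge1$, is *plain* and has *color* $n$. Its *deficit* is $K-1-(\tau(a')-\tau(a))\ge0$.
- An edge carrying $F$ is *diffuse*.

If a plain edge of color $n$ and deficit zero is followed by a plain edge, the latter has color $n-1$. Colors are cyclic in cases (E) and (R). In case (O), this situation requires $n\ge2$.

By the moment–cumulant formula, the expectation is a sum over partitions of the letters. We call the classes of a partition *vertices*. The letters at a vertex share one index $\omega$. The indices of different vertices are averaged independently, with no requirement that they differ.

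A vertex with $\nu$ letters has weight $\kappa_\nu d^{-N(\nu-1)}$, where $\kappa_\nu$ is the $\nu$th cumulant of $\xi_\omega$. We have
$$
\kappa_1=0,\qquad\kappa_2=d^{N-1}/m,\qquad|\kappa_\nu|\le\nu^\nu\,\mathbb E|\xi_\omega|^\nu\le\nu^\nu\kappa_2^{\nu-1}.
$$
Give each letter an additional factor $s^{-(K-1)}=(m/c_*)^{1/2}$. Since $\nu\le 6qk\le\lambda^3$, the vertex weights become
$$
w_2=\frac1{c_*d},\qquad|w_\nu|\le\lambda^{C\nu}s^{(K-1)(\nu-2)}d^{1-\nu}. \tag{13}
$$
The rest of the normalization $s^{-Kk}$ is obtained by giving each step $(a,a')$ the factor
$$
s^{K-1-(\bar\tau(a')-\bar\tau(a))}. \tag{14}
$$

**Step 3: summing the bias.** Call a vertex *removable* if it consists of two consecutive letters, joined by a plain edge, whose slots $a',a''$ form a critical triple with the slot $a$ of the preceding letter.

Such a vertex and its loop contribute
$$
w_2\,\Pi_{b(a')}(\omega,\omega)=\ell_{b(a')}(\omega)/c_* .
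$$
The factors (14) of its two steps multiply to one.

Consider a maximal string of $h$ removable vertices between two other letters. Let $a$ be the slot before the string, $a^\circ$ its last slot, and $a^+$ the slot after it. Keep these slots and $h$ fixed. Sum over the other slots of the string, and over the splitting (6) of its connecting edges. By (8), the result is
$$
\Lambda(a^+,a^\circ)\,\big[(\Theta/c_*)^h\big]_{a^\circ,a}. \tag{15}
$$
Here we use that a slot is determined by its residue modulo $P$ and its rounded clock. The cutoff $j\le6k$ does not interfere, because $h$ is fixed.

By Lemma A.3, the kernel of (15) is bounded by $\lambda^C$. We replace the string by a single diffuse edge, which carries the factor (14) of its final step $(a^\circ,a^+)$. The result is a *reduced diagram*. Words that consist entirely of removable vertices are set aside until Step 6.

**Step 4: the size of a reduced diagram.** A vertex is *good* if it has two letters and all its incident edges are plain with deficit zero. A good vertex has no loop, since it would otherwise have been removed.

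A good vertex is *regular* if its two incoming edges have the same color and origin, and its two outgoing edges have the same destination. Regular vertices form directed paths or cycles of double edges, which we call *ladders*. A closed ladder is an entire component of the diagram. Assume for now that there is none. Let $\iota$ be the number of letters at irregular vertices.

A *cluster* is a connected component of the graph formed by all vertices and the plain edges. A *slice* is a connected component, with at least one edge, of the edges of one color. The *incidence graph* of a cluster joins each of its vertices to the slices that contain it. For a cluster, define the following numbers:

- $\delta$ is the total deficit of its plain edges;
- $x$ is the sum of $\nu-2$ over its vertices;
- $f$ is the number of diffuse edges that end in it, which is also the number that start in it;
- $g$ is the cycle rank of its incidence graph;
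- $\gamma$ is the sum of the exponents (14) over the edges that end in it.

The letters of a cluster form whole words with only plain edges, together with $f$ segments, each entered by a diffuse edge. On a whole word, the two clocks advance equally. On a segment, apply (4) to the entering step and use $\bar\tau\le\tau$ at the last letter. This gives
$$
\gamma\ge\delta-\chi f. \tag{16}
$$

We claim that the absolute value of the diagram is at most
$$
\lambda^{C\iota}\prod_{\text{clusters}}\mathsf W,\qquad \mathsf W=s^{\gamma+(K-1)x}\,d^{1-f-g}. \tag{17}
$$
The powers of $s$ come from (13) and (14). To count the powers of $d$, consider a cluster with $j$ letters and $v$ vertices. Its vertices give $d^{v-j}$. By (1), a slice with $e$ edges on $n$ vertices gives $d^{e-n+1}$. There are $j-f$ plain edges, and $g=\sum_{\text{slices}}(n-1)-v+1$. The total is $d^{1-f-g}$.

It remains to avoid a factor $\lambda^C$ at each regular vertex. A ladder with $l$ regular vertices has $l+1$ double edges, each of which is pendant in its slice. In the count above, it therefore contributes $d^{-l}d^{l+1}=d$. Averaging exactly over its regular vertices gives $c_*d$ times the kernel of a product of $l+1$ consecutive operators $L_n/c_*$. By Lemma A.3, this is at most $\lambda^Cd$. There are at most $\iota$ ladders and other edges, so (17) follows.

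**Step 5: every irregularity gives a small factor.** For a cluster, put $D=\delta+x+f+(g-1)_+$. We show that
$$
\text{it has at most }CD\text{ letters at irregular vertices},\qquad\text{and}\qquad \mathsf W\le\eta^{D/3}. \tag{18}
$$

The vertices that are not good contain at most $C(\delta+x+f)$ letters. A good vertex meets at least two colors. A slice containing a good vertex has at least two vertices, because a good vertex has no loop. So the incidence graph has at most $CD$ nodes of degree less than two. Since $\sum(\deg-2)=2(g-1)$, its nodes of degree at least three have total degree at most $CD$.

Thus all but $CD$ good vertices have degree two and lie in two slices of degree two. At such a vertex, both letters use the same pair of colors $\{n,n-1\}$. Because $N\ge3$, both enter in color $n$ and leave in color $n-1$. Each of the two slices has only one other vertex, so the vertex is regular. This proves the first part of (18).

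For the second part, we use (16) and distinguish four cases.

*(i) $f\ge2$.* Here $s^{-\chi f}d^{1-f}\le(s^{-\chi}d^{-1/2})^f\le\eta^f$, so $\mathsf W\le\eta^D$.

*(ii) $f\le1$ and $g\ge1$.* Here $s^{-\chi f}d^{1-f-g}\le\eta^{f+g-1}$, so again $\mathsf W\le\eta^D$.

*(iii) $f=g=0$.* The words trace closed walks in the incidence graph, which is a tree. Each link is therefore crossed equally often in both directions. This is impossible at a regular vertex, so all letters are at irregular vertices. There are at least $k$ letters, whence $D\ge k/C$. As $k\ge\lambda^2$, we get $\mathsf W\le d\,\eta^D\le\eta^{D/3}$.

*(iv) $f=1$ and $g=0$.* Now $\mathsf W=s^y$, where $y=\gamma+(K-1)x\ge D-2$. It suffices to prove $y\ge1$. This is clear if $x\ge1$, so assume that every vertex has two letters.

Suppose that some walk along consecutive plain edges leaves a vertex, visits another vertex, and returns. Among the vertices it visits, take one farthest from its start in the incidence tree. The walk first enters this vertex through its parent slice, of color $n$ say. It must then return to that slice, either at once or after a single loop. Hence it contains consecutive edges with colors $n,n$ or $n,n',n$.

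In the first case, the first edge has deficit $K-1$. In the second, the first two edges advance the clock by a multiple of $K$ that is at most $2K-2$. In both cases $\delta\ge K-2$. Therefore $\gamma\ge K-2-\chi\ge1$, since $K\ge4$ in case (E).

If there is no such walk, the cluster contains no whole word with only plain edges. It is a single segment with an even number of letters, and its first two letters form a vertex. Group its steps into consecutive pairs, beginning with the entering step. By (5), each pair contributes a nonnegative integer to $\gamma$. The first pair is not critical, since that vertex was not removed. Hence $\gamma\ge1$, and (18) is proved.

**Step 6: the moments.** A reduced diagram without closed ladders is determined by the following data for each letter at an irregular vertex:

- its word, position, slot and vertex;
- the type of its outgoing edge, including $h$ and $a^\circ$ for an edge (15);
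- the number of letters at regular vertices that immediately follow it;
- the letter together with which it enters a ladder, if any.

Indeed, the slots and the pairing along a ladder are then forced. So there are at most $\lambda^{C\iota}$ diagrams with a given $\iota$. Here $C$ does not depend on $q$, once $d$ is large in terms of $q$.

Each word of such a diagram has a letter at an irregular vertex. Let $E_q$ be the sum of these diagrams on $q$ words, with $E_0=1$. For any prescribed $A$, (17) and (18) give
$$
|E_q|\le\sum_{\iota\ge q}(\lambda^C\eta^{1/C})^\iota\le2\lambda^{-Aq}, \tag{19}
$$
provided that $C_0$ is large in terms of $A$.

Three kinds of components were set aside.

1. *A word consisting of removable vertices.* It has $h=Kt$ of them. Summing over a marked starting slot gives $k\operatorname{tr}(\Theta/c_*)^h$ and counts each configuration $h$ times.
2. *A closed ladder on one word.* This cannot occur in case (O). In the other cases, all steps advance $\tau$ by $K-1$, which leaves $K-1$ choices for the slots. The pairing commutes with the cyclic shift of the $2Kt$ letters, so it is the half-turn. Each choice has value $\operatorname{tr}(L/c_*^N)^t$.
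3. *A closed ladder on two words.* Its value is nonnegative. Let $\sigma^2$ be the sum of all these values.

The first two kinds add up to
$$
Z=\frac{2K-2}{K}\operatorname{tr}(\Theta/c_*)^{Kt}+(K-1)\operatorname{tr}(L/c_*^N)^t, \tag{20}
$$
where the second term is omitted in case (O). Values multiply over components, so subtracting $Z$ from $Y$ removes exactly these two kinds. We obtain
$$
\mathbb E(Y-Z)^q=\sum_{0\le i\le q/2}\binom q{2i}(2i-1)!!\;\sigma^{2i}E_{q-2i}. \tag{21}
$$

**Step 7: the lower bound.** By Lemma A.3, (20) is a sum of $t$th powers of at most $C$ numbers, with weights at least one. By the definition of $c_*$, their largest modulus is one. Lemma A.2 provides $t\in[\lambda^2,2\lambda^2]$ with $|Z|\ge\lambda^{-C_1}$, where $C_1$ depends only on $N$ and the ranks. Take $A=C_1+2$ in (19). By passing to subsequences in $d$, it suffices to consider two cases.

If $\sigma\le|Z|/\lambda$, then (21) with $q=2$ and Chebyshev's inequality give $|Y|\ge|Z|/2$ w.h.p.

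If $\sigma>|Z|/\lambda$, then (19) and (21) show that every moment of $(Y-Z)/\sigma$ converges to the corresponding standard normal moment. The distribution functions therefore converge uniformly. Hence $|Y|\ge\sigma/\lambda$ w.h.p.

In both cases $|Y|\ge\lambda^{-C_1-2}$ w.h.p. The trace bound follows from (12).

**Step 8: the upper bound.** A word that is nonzero on $V$ has its first letter in the first sweep and its last letter in the last sweep. Fix these two slots, in at most $P^2$ ways. The factors outside the first and last letters are then fixed and have norm at most one. Let $M$ be the sum of the remaining products $(-1)^j\Xi\Lambda\cdots\Lambda\Xi$ with $j\le6k$.

An entry of $M$ is $d^N$ times the trace obtained by closing each word with an edge whose kernel is the indicator of one pair of indices. Treat this edge as diffuse, and never remove a vertex containing a first or last letter. Apply Steps 2–6 with $q=2$. No component is now set aside.

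The first part of (18) is unchanged. At most four clusters contain a first or last letter. For these, (16) holds up to an additive constant. Since $1/s\le d^C$, we get $\mathsf W\le d^C\eta^D$ for them directly, without the walk argument in case (iv). All other clusters satisfy (18).

The summation in (19) now shows that every entry of $s^{-Kk}M$ has second moment at most $d^C$. Markov's inequality, applied to the sum of the squared entries, gives $\|M\|\le d^Cs^{Kk}$ w.h.p. Together with the tail estimate in Step 1, this proves the norm bound. ∎

### Proof of Theorem 4.3

We have $|\operatorname{tr}J^k|/\dim V\le\rho(J)^k\le\|J^k\|$ and $\dim V\le Cd$. By Lemma 4.2, w.h.p.
$$
d^{-C/k}\le\rho(J)/s^K\le d^{C/k}.
$$
Since $k\ge\log^2d$, both bounds are $1+O(1/\log d)$. The statement about the iterates follows from Lemma 4.1. ∎

## C Proof of Proposition 5.1

**Convergence.** The kernels in Lemma A.3(1) can be written as polynomials in the rows of the $A_n$. Their coefficients are rational functions of finitely many empirical moments of these rows. The denominators are Gram determinants with nonzero limits.

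By the law of large numbers, the trace of each fixed power of $L$ or $\Theta$ converges to its value in the model where $u_1,\dots,u_N$ are independent standard normal vectors. The ranks are bounded, so the spectral radii converge too. The limit of $\operatorname{tr}L$ is the expectation of a nonnegative polynomial. This polynomial is positive when all its points coincide at a point where $\mathcal T\ne0$. Hence the limit of $\beta$ is positive.

**Reduction to one example.** For a single node, the limit of $\operatorname{tr}\Psi$ is a rational function of $\mathcal G$. By Remark 1, it suffices to show that this function is not identically zero.

Let $\mathcal G=\sum_{c=1}^rg_c^{(1)}\otimes\dots\otimes g_c^{(N)}$. When the vectors in each mode form a basis, the row space of $\mathcal G_{(n)}$ is spanned by the $r$ products $\bigotimes_{k\ne n}g_c^{(k)}$. Defined through these spans, $\operatorname{tr}\Psi$ extends continuously to all choices for which the products are linearly independent for every $n$. We may therefore evaluate it at
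$$
g_c^{(1)}=g_c^{(3)}=g_c,\qquad g^{(2)}_c=e_c,\qquad g_c^{(k)}=e_1\quad(k\ge4),
$$
where $g_2=(e_1+e_2)/\sqrt2$, and $g_c=e_c$ for $c\ne2$. For $n\ne2$, the products are orthonormal, so
$$
\ell_n=\sum_c\prod_{k\ne n}\langle g_c^{(k)},u_k\rangle^2 .
$$

All operators in (9) commute with sign changes of the coordinates of $u_2,u_4,u_5,\dots,u_N$. Because of the factor $\Pi_2'$, only the subspaces of functions
$$
H(u_1,u_3)\,u_{2,a}\prod_{k\ge4}u_{k,1},\qquad H\in\mathbb R^r\otimes\mathbb R^r,
$$
for $a=1,\dots,r$ contribute to the trace.

Let $Q_a=I-g_ag_a^{\mathrm T}$ and $S_c=I+2g_cg_c^{\mathrm T}$. Let $\Pi$ be the projector onto the span of the $g_c\otimes g_c$. On the $a$th subspace, the product $(I-\Pi_N)\cdots(I-\Pi_1)$ acts as
$$
R_a=(Q_a\otimes I)(I-\Pi)(I\otimes Q_a).
$$

Multiplying a linear form by $\langle g_c,u\rangle^2$ and projecting back to linear forms acts as $S_c$. The cubic Hermite parts of the functions $u_{2,c}^2u_{2,a}$, $c=1,\dots,r$, are orthogonal, with squared norms $2+4\delta_{ac}$. Hence, in the first three modes, $\Pi_0\ell_1\Pi_2'\ell_3$ acts as
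$$
B_a=\sum_c(2+4\delta_{ac})\,(I\otimes S_c)\,\Pi\,(S_c\otimes I).
$$
Write $e_{ij}=e_i\otimes e_j$. The range of $\Pi$ has the orthonormal basis
$$
y_1=e_{11},\qquad y_2=(e_{12}+e_{21}+e_{22})/\sqrt3,\qquad e_{cc}\quad(c\ge3).
$$

**The case $N=3$.** Each $e_c$ with $c\ge3$ is a common eigenvector of all the matrices $Q_a$ and $S_{c'}$, so $e_{cc}$ contributes nothing. Therefore
$$
\operatorname{tr}\Psi=\sum_{a,c}(2+4\delta_{ac})\,\phi(Q_aS_c),\qquad
\phi(M)=\sum_{i=1}^2\big\langle(M\otimes I)y_i,\,(I-\Pi)(I\otimes M)y_i\big\rangle .
$$
Up to the reflection that exchanges $g_1$ and $g_2$, the restriction of $Q_aS_c$ to the span of $e_1,e_2$ is one of
$$
\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad
\begin{pmatrix}0&0\\1&2\end{pmatrix},\qquad
\begin{pmatrix}3&0\\0&1\end{pmatrix},\qquad
\begin{pmatrix}1&0\\0&1\end{pmatrix}.
$$
The corresponding values of $\phi$ are $-1/9$, $-1/9$, $-4/9$ and $0$. The first occurs for $a=c=1$, so $\operatorname{tr}\Psi<0$.

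**The case $N\ge5$.** The operators factor between the first three modes and the others. The other modes contribute a product of the positive numbers $\mathbb Ez^2=1$, $\mathbb Ez^4=3$ and $\mathbb E[z^3(z^3-3z)]=6$, where $z$ is standard normal.

In the first three modes, each of $\Pi_4',\Pi_6',\dots$ projects onto $g_a\otimes g_a$. Each of $\ell_5,\ell_7,\dots$ compresses to the positive definite matrix $D_a=\sum_c(1+2\delta_{ac})S_c\otimes S_c$. So the $a$th subspace contributes a positive multiple of
$$
\big\langle D_a(g_a\otimes g_a),\ R_aB_a(g_a\otimes g_a)\big\rangle .
$$
This vanishes for $a\ge3$. For $a=1$, only the terms $c=2$ survive, and it equals
$$
2\,\Big\langle 2e_{21}+e_{22},\ (I-\Pi)\Big(\tfrac83e_{12}+e_{22}\Big)\Big\rangle=-\frac{16}3 .
$$
The value for $a=2$ is the same, by symmetry. Hence $\operatorname{tr}\Psi<0$ in this case as well. ∎
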